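\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Sharp Smoothing Error for Rank-Based Estimation with Bounded Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep rank estimators replace the indicator in the rank correlation by a sigmoid with bandwidth $a$ and maximize over networks bounded by $B$. The risk bound of Li, Wang, Zhang and Ma (2026) pays $a\log(1/a)$ for this step. We determine how far that term can be reduced. We assume that the true score has no atoms and that the pairwise comparison probabilities satisfy a bi-Lipschitz condition, which is automatic for binary outcomes. Let $b=a/(2B)$. Every score bounded by $B$ that comes within $\delta$ of the best smoothed criterion value has excess rank risk $O(\delta+b\sqrt{\delta}+b^3)$. For small $b$, examples with network scores show that all three terms are necessary. The cubic term is present in every fixed model whose score density is bounded below on some interval and has a power-law upper tail. The middle term disappears when this density is bounded above and below. Under continuity conditions we also find the limit of the smoothed maximizer as $a\to0$. For continuous outcomes it is a transformation of the target function whose slope is proportional to the $2/3$ power of the score density.
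\end{abstract}

\section{Introduction}

Rank correlation is a convenient criterion when an outcome is observed through an unknown monotone transformation, because one objective then serves continuous, ordinal and binary responses (Han, 1987). Its indicator function is usually replaced by a smooth approximation before optimization (Song et al., 2007; Lin and Peng, 2013). The same device is used to train networks on the concordance index (Chen et al., 2026). It is therefore useful to know how much ranking accuracy smoothing gives up, and which function the smoothed criterion estimates.

Existing results for deep rank estimation bound the difference between the smoothed and unsmoothed criteria. With bandwidth $a$, Wang et al.\ (2024) obtained an error of order $a$ for a ramp function, and $a^{c}$ with any $c<1$ for the sigmoid. Li et al.\ (2026) studied multitask networks with outputs bounded by $B$ and obtained $a\log(1/a)$ per task. The stated results include no matching lower bound. Both papers also show that the smoothed population maximizer converges to the target function. That statement concerns a class which excludes other increasing transformations of the target, whereas growing networks approximate all such transformations that respect the bound.

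A second line of work compares ranking regret with surrogate regret. Square-root bounds are known for the exponential and logistic losses (Agarwal, 2014; Gao and Zhou, 2015), and the hinge loss can create ties (Uematsu and Lee, 2017). For binary outcomes the sigmoid is consistent when scores are unrestricted (Charoenphakdee et al., 2019). For equicontinuous classes, Mao et al.\ (2023) showed that no nontrivial distribution-free comparison exists; see also Mohri and Zhong (2026). The positive results of Mao et al.\ allow abstention and contain a minimizability gap, the difference between the best surrogate risk in the class and its pairwise infimum. In our setting the gap to the unrestricted optimum has order $(a/B)^2$, so an argument that pays this gap cannot go below that order.

In this work we find, up to constants, the optimal comparison between the two criteria for bounded scores. We work under a bi-Lipschitz condition that covers binary outcomes and the usual error distributions. The irreducible error has order $(a/B)^3$, which is smaller than the gap. The reason is that the population maximizer orders all subjects correctly except for two groups, whose scores are pressed against $-B$ and $B$. Under conditions on the score density, we show that the cubic order is attained in each fixed model, and we identify the limit of the maximizer. The limit has the form of an optimal compander in quantization theory (Bennett, 1948; Panter and Dite, 1951). Our lower bounds apply to the population maximizer and to guarantees based on the value of the smoothed criterion. They are not minimax bounds over all estimators.

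\section{Method}

\subsection{Transformation Model}

The criterion of Li et al.\ (2026) is a sum over tasks, so we treat one task until Section~3.3. Let
\[
Y=\mathcal D\{f^*(X)+\epsilon\},\qquad X\in[0,1]^p,
\]
where $\mathcal D$ is nondecreasing and nonconstant and $\epsilon$ is independent of $X$. A tilde denotes an independent copy.

\begin{assumption}\label{as1}
There is a nondecreasing function $\eta$ such that $Z=\eta\{f^*(X)\}$ takes values in $[0,1]$, has no atoms, and satisfies $\E\{\sgn(Y-\wt Y)\mid X,\wt X\}=\Gamma(Z,\wt Z)$. Here $\Gamma$ is antisymmetric on $[0,1]^2$ and, for constants $0<\gamma\le L$,
\[
\gamma(z-z')\le\Gamma(z,w)-\Gamma(z',w)\le L(z-z')\qquad\text{for all } z\ge z' \text{ and all } w.
\]
\end{assumption}

We call $Z$ the true score. For a binary outcome, take $Z=\PP(Y=1\mid X)$. Then $\Gamma(z,w)=z-w$, and only the absence of atoms is a restriction. For general $\mathcal D$, suppose that $f^*(X)$ is bounded and has no atoms, and that $\epsilon$ has a bounded, positive and continuous density. Then the assumption holds with an affine $\eta$ (Appendix~A). This includes normal, logistic and Cauchy errors and their mixtures.

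\subsection{Smoothed Rank Criterion over Bounded Scores}

With $s(y)=1/(1+e^{-y})$, the population criteria are
\[
H(f)=\E\big[I(Y>\wt Y)I\{f(X)>f(\wt X)\}\big],\qquad
H_a(f)=\E\Big[I(Y>\wt Y)\,s\Big(\frac{f(X)-f(\wt X)}{a}\Big)\Big].
\]
Let $\FB$ be the set of measurable $f$ with $|f|\le B$. Networks with the SiLU activation $y\mapsto ys(y)$ and outputs bounded by $B$ are dense in $\FB$ for convergence in probability. Define
\[
b=\frac{a}{2B},\qquad
\delta(f)=\sup_{g\in\FB}H_a(g)-H_a(f),\qquad
\cE(f)=\E\big[\Gamma_+(Z,\wt Z)\,I\{f(X)\le f(\wt X)\}\big],
\]
where $\Gamma_+=\max(\Gamma,0)$. If $f(X)$ has no atoms, then $\cE(f)$ equals the excess risk $H(f^*)-H(f)$ of Li et al.\ (2026). This holds for every nonconstant SiLU network when $X$ has a density, since such a network is analytic. If $f$ has ties, then $\cE(f)\le H(f^*)-H(f)$, and breaking the ties at random gives an excess risk between $\cE(f)/2$ and $\cE(f)$.

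\section{Theoretical Properties}

\subsection{The Smoothed Maximizer and Excess Risk Bounds}

We begin with the shape of the maximizer. All proofs are in the appendices.

\begin{proposition}\label{prop1}
Under Assumption~\ref{as1}, for every $a>0$ the criterion $H_a$ has an almost surely unique maximizer $f_a$ over $\FB$. It is a nondecreasing function of $Z$. It takes each of the values $-B$ and $B$ with positive probability, and it has no other ties.
\end{proposition}

Thus $\cE(f_a)>0$ for every bandwidth, and the whole error comes from the two saturated groups. The main result bounds this error and extends the bound to approximate maximizers.

\begin{theorem}\label{thm1}
(i) Under Assumption~\ref{as1}, there is a constant $C$, depending only on $\gamma$ and $L$, such that for all $a,B>0$ and $f\in\FB$,
\[
\cE(f)\le C\big\{\delta(f)+b\sqrt{\delta(f)}+b^3\big\}.
\]
(ii) There are absolute constants $b_0,c>0$ with the following property. For every $b\le b_0$ and $\varepsilon\in(0,1]$, there are a binary model and a SiLU network $f\in\FB$ such that
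\[
\delta(f)\le\varepsilon,\qquad \cE(f)\ge c\big(\varepsilon+b\sqrt\varepsilon+b^3\big).
\]
In this model $X$ is uniform on $[0,1]$, $f^*$ is strictly increasing and $2$-Lipschitz, and $\gamma=L=1$.
\end{theorem}

Theorem~\ref{thm1} gives the worst excess risk that is compatible with a given smoothed regret. Part (i) needs neither smoothness of $f^*$ nor a density for $Z$. The models in part (ii) depend on $b$ and $\varepsilon$. The next result concerns a single fixed model.

\begin{theorem}\label{thm2}
Suppose that Assumption~\ref{as1} holds and that $Z$ has a density $\nu$.

(i) Suppose that $\nu$ is bounded away from zero on some interval, and that $\PP(Z>1-t)\asymp t^{\alpha}$ for $0<t\le1$ and some $\alpha>0$. Then, as $b\to0$,
\[
\cE(f_a)\asymp b^3,\qquad \PP\{f_a(X)=B\}\asymp b^{3\alpha/(2\alpha+1)}.
\]
Moreover, for every $\varepsilon>0$ there is a SiLU network $f\in\FB$ with $\delta(f)\le\varepsilon$ and $\cE(f)\ge\cE(f_a)/2$.

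(ii) Suppose that $0<\nu_0\le\nu\le\nu_1<\infty$ on $[0,1]$. Then $\cE(f)\le C\{\delta(f)+b^3\}$ for all $a,B>0$ and $f\in\FB$, where $C$ depends only on $\gamma,L,\nu_0,\nu_1$.
\end{theorem}

The condition in part (ii) implies those in part (i) with $\alpha=1$. In every such model, with $B$ fixed, passing from smoothed regret to excess risk costs a constant factor and an additive term of exact order $a^3$.

\subsection{The Limiting Target}

The unsmoothed criterion does not distinguish between increasing transformations of $f^*$. Smoothing selects one of them.

\begin{assumption}\label{as2}
The density $\nu$ of $Z$ is continuous on $[0,1]$ and positive on $(0,1)$. The ratio $\Gamma(z,w)/(z-w)$ extends continuously to $[0,1]^2$, with value $\dot\Gamma(z)$ at $(z,z)$.
\end{assumption}

\begin{theorem}\label{thm3}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold, and fix $B$. Define
\[
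W(z)=\int_0^z\{\dot\Gamma(t)\nu(t)^2\}^{1/3}\,dt,\qquad \Phi(z)=B\Big\{\frac{2W(z)}{W(1)}-1\Big\}.
\]
(i) As $a\to0$, $H(f^*)-H_a(f_a)=\{\pi^2W(1)^3/12+o(1)\}\,b^2$.

(ii) If $a_n\to0$ and $f_n\in\FB$ has smoothed regret $o(a_n^2)$ at bandwidth $a_n$, then $\E\{f_n(X)-\Phi(Z)\}^2\to0$.
\end{theorem}

Suppose that $\mathcal D$ is strictly increasing and $\eta$ is affine. Then $\dot\Gamma$ is constant and $\Phi'\propto\nu^{2/3}$, so the limit is an affine function of $f^*$ only if $f^*(X)$ is uniformly distributed. For example, take $X$ uniform on $[0,1]^2$, $f^*(x)=x_1+x_2-1$, normal errors and $B=1$. Although $f^*\in\FB$, the limit is
\[
\sgn(f^*)\big\{1-(1-|f^*|)^{5/3}\big\}.
\]
Hence Proposition~1(ii) of Li et al.\ (2026), which is stated over a restricted class, does not extend to the class that bounded networks fill. The distortion can be undone. If $\bar\nu$ is the density of the limiting score, then $\bar\nu\circ\Phi\propto\nu^{1/3}$, and so $(\Phi^{-1})'\propto\bar\nu^{-2}$.

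\subsection{Consequences for Network Estimators}

Consider $T$ tasks, with excess risks $\cE_t$, regrets $\delta_t$, and empirical and population smoothed criteria $H_{n,a,t}$ and $H_{a,t}$. Let $\hat{\boldsymbol f}$ maximize $\sum_tH_{n,a,t}(f_t)-\lambda_n\mathcal P(\boldsymbol f)$ over a class $\mathcal F_\theta$ of networks bounded by $B$, where $\lambda_n\mathcal P\ge0$ is any penalty. Put
\[
\varepsilon_n=2\,\E\sup_{\mathcal F_\theta}\Big|\sum_t(H_{n,a,t}-H_{a,t})(f_t)\Big|
+\inf_{\mathcal F_\theta}\Big\{\sum_t\delta_t(f_t)+\lambda_n\mathcal P(\boldsymbol f)\Big\}.
\]

\begin{corollary}\label{cor1}
If all tasks satisfy Assumption~\ref{as1} with common constants, then
\[
\E\sum_t\cE_t(\hat f_t)\lesssim\varepsilon_n+b\sqrt{T\varepsilon_n}+Tb^3.
\]
If they also satisfy the condition of Theorem~\ref{thm2}(ii) with common constants, the middle term can be dropped.
\end{corollary}

The quantity $\varepsilon_n$ collects the stochastic, approximation and regularization errors, and $Tb^3$ takes the place of $Ta\log(1/a)$. The approximation error is now measured against $f_a$. When $\nu$ is bounded, this costs one extra layer. A network that approximates $Z$ uniformly within $\varepsilon$, followed by a hidden layer of width $K+1$, achieves $\delta\lesssim b^{-1}(\varepsilon+K^{-1})$ (Appendix~B).

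The cubic term is caused by the hard bound on the outputs. It vanishes when that bound is replaced by a quadratic penalty.

\begin{proposition}\label{prop2}
Suppose that Assumption~\ref{as1} holds, and let $0<\varrho\le1$. Let $\delta_\varrho(f)$ be the regret of $f$ for the criterion $H_a(f)-(\varrho/2)\E\{f(X)/a\}^2$ over all square-integrable scores. Then $\cE(f)\le C\{\delta_\varrho(f)+\varrho^{1/4}\delta_\varrho(f)^{1/2}\}$, where $C$ depends only on $\gamma$ and $L$.
\end{proposition}

\section{Discussion}

We have determined the order of the error that sigmoid smoothing adds to rank estimation with bounded scores. When the true score has a continuous density bounded away from zero, the criterion value is biased by order $b^2$, the ordering is wrong only to order $b^3$, and a fraction of order $b$ of the subjects share the top score. The last fact matters when the aim is to distinguish among the subjects at highest risk. Proposition~\ref{prop2} gives a remedy.

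Several questions remain. First, a particular trained network might order the saturated subjects correctly through very small differences in its outputs. Our lower bounds show that the criterion value cannot certify this, but they do not describe what a given training algorithm does. Second, we have not tried to improve the stochastic error in $\varepsilon_n$. Third, Assumption~\ref{as1} excludes noiseless continuous outcomes, for which the exponents may differ.

\appendix
\section{Preliminary Lemmas}

\paragraph{Verification of Assumption~\ref{as1}.}
Let $p_\epsilon$ be the error density. The function $h_w(t)=\E\sgn\{\mathcal D(t)-\mathcal D(w+\epsilon)\}$ is nondecreasing, with $|h_w|\le1$. By Fubini's theorem, $z\mapsto\E h_w(z+\epsilon)$ is absolutely continuous with derivative $\int p_\epsilon(t-z)\,dh_w(t)\le2\|p_\epsilon\|_\infty$. Choose $t_1<t_2$ with $\mathcal D(t_1)<\mathcal D(t_2)$. Then $h_w(t_2)-h_w(t_1)\ge\PP(t_1\le w+\epsilon\le t_2)$. The derivative is therefore bounded away from zero for $z,w$ in a compact interval.

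\paragraph{Notation.}
Write $k=1-s$ and $\kappa=s'$. The function $\kappa$ is even and log-concave, and
\[
\kappa\le k,\qquad \tfrac14e^{-|y|}\le\kappa(y)\le e^{-|y|},\qquad \kappa(y+h)\le e^{|h|}\kappa(y),\qquad k''(y)=\kappa(y)\tanh(y/2).
\]
In particular, $k$ is strictly convex on $[0,\infty)$. Put $\Lambda=1/b$ and $F=\{f(X)+B\}/a\in[0,\Lambda]$. Combining each pair with its reverse gives
\[
R(F):=H(f^*)-H_a(f)=\E\{\Gamma_+(Z,\wt Z)k(F-\wt F)\}
=\tfrac12\E\Gamma_+(Z,\wt Z)-\tfrac12\E\{\Gamma(Z,\wt Z)s(F-\wt F)\}.
\]
Let $r(\Lambda)$ be the infimum of $R$ over scores with values in $[0,\Lambda]$, so that $\delta=R(F)-r(\Lambda)$. Adding a constant to $F$ does not change $R$.

Let $q$ and $g$ be the left-continuous quantile functions of $Z$ and $F$. Define
\[
U=\PP(\wt Z<Z\mid X),\qquad V=\PP(\wt F<F,\text{ or }\wt F=F\text{ and }\wt U>U\mid X).
\]
Both are uniform on $(0,1)$, and almost surely $Z=q(U)$ and $F=g(V)$. If $U>\wt U$ and $F\le\wt F$, then $V\le\wt V$. We call $g(U)$ the sorted score. Finally, define
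\begin{gather*}
A(y)=\E s(y-\wt F),\qquad \rho(y)=A'(y)=\E\kappa(y-\wt F),\qquad J=\E[\{q(V)-q(U)\}A(F)],\\
G(z,y)=\E\{\Gamma(z,\wt Z)\kappa(y-\wt F)\},\qquad m(z,y)=\E\{|\Gamma(z,\wt Z)|\kappa(y-\wt F)\}.
\end{gather*}
Without arguments, $G$, $m$ and $\rho$ are evaluated at $(Z,F)$. We have $|G|\le m$, $m>0$, $\E G=0$ and $\E m\le2R(F)$. Implicit constants depend only on the constants in the hypotheses of the statement being proved.

\begin{lemma}\label{lem1}
For every real-valued score, $R(F)-R\{g(U)\}\ge\gamma J\ge0$. The infimum $r(\Lambda)$ is attained by a sorted score. Moreover, $r(\Lambda)\le Lb^2$, and $r(\Lambda)-r(\Lambda+t)\le8Ltb^3$ for $t\ge0$.
\end{lemma}

\begin{proof}
We use the rearrangement inequality $\E\{h_1(U)h_2(V)\}\le\E\{h_1(V)h_2(V)\}$, valid for bounded functions that are monotone in the same direction. It gives $J\ge0$. Write $\Gamma(z,w)=\gamma(z-w)+\Gamma_0(z,w)$, where $\Gamma_0$ is nondecreasing in $z$ and nonincreasing in $w$. Apply the inequality first given $(\wt U,\wt V)$ and then given $V$. This yields
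\[
\E[\Gamma_0\{q(U),q(\wt U)\}s(F-\wt F)]\le\E[\Gamma_0\{q(V),q(\wt V)\}s(F-\wt F)].
\]
For the linear part, $\E\{(Z-\wt Z)s(F-\wt F)\}=\E[Z\{2A(F)-1\}]$. Since $(q(V),F)$ has the law of $(Z,g(U))$, the first claim follows.

It therefore suffices to minimize over sorted scores, and Helly's selection theorem gives a minimizer. For sorted scores, $k$ is evaluated only on $[0,\infty)$. So $R$ is convex on these scores, and $r$ is convex. The score $\Lambda U$ gives
\[
r(\Lambda)\le R(\Lambda U)\le L\int_0^1e^{-\Lambda h}\int_0^{1-h}\{q(u+h)-q(u)\}\,du\,dh\le L\int_0^\infty he^{-\Lambda h}\,dh=Lb^2.
\]
By convexity, $r(\Lambda)-r(\Lambda+t)\le t\,r(\Lambda/2)/(\Lambda/2)\le8Ltb^3$.
\end{proof}

In particular $J\le\delta/\gamma$. The next lemma compares inversions with displacements, in the spirit of Diaconis and Graham (1977).

\begin{lemma}\label{lem2}
For every real-valued score, $\E[(Z-\wt Z)_+\min\{(\wt F-F)_+,1\}]\le3J/\kappa(1)$.
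\end{lemma}

\begin{proof}
Fix $\zeta$ with $v=\PP(Z\le\zeta)\in(0,1)$, and put $y=g(v)$. The events $M^-=\{V\le v<U\}$ and $M^+=\{U\le v<V\}$ have equal probability, with $F\le y$ on $M^-$ and $F\ge y$ on $M^+$. Hence
\begin{equation}\label{layer}
J=\int J_\zeta\,d\zeta,\qquad J_\zeta=\E\{(I_{M^+}-I_{M^-})A(F)\}=\E\{I_{M^+\cup M^-}|A(F)-A(y)|\}.
\end{equation}
Let $\ell(t)=\min(|t|,1)$. If $\wt F$ lies weakly between $F$ and $y$, then
\begin{equation}\label{between}
|s(F-\wt F)-s(y-\wt F)|\ge\kappa(1)\ell(F-y).
\end{equation}
So $J_\zeta\ge\kappa(1)(Q^-+Q^+)$, where $Q^\pm=\E\{I_{M^\pm}\ell(F-y)I(\wt F\text{ lies weakly between }F\text{ and }y)\}$.

We bound $\E\{\ell(\wt F-F)I(U>v\ge\wt U,\ F<\wt F)\}$ by considering three cases. If $\wt F\le y$, the first subject is in $M^-$, and these pairs contribute at most $Q^-$. If $F\ge y$, the second subject is in $M^+$, and these pairs contribute at most $Q^+$. If $F<y<\wt F$, both statements hold, and the contribution is at most
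\[
\E\{I_{M^-}\ell(F-y)\}\PP(M^-)+\E\{I_{M^+}\ell(F-y)\}\PP(M^+)\le2Q^-+2Q^+.
\]
Here we used $\PP(M^+)=\PP(M^-)$, and the fact that of two subjects in $M^-$ (or in $M^+$), one has its score between $y$ and the score of the other. The total is at most $3J_\zeta/\kappa(1)$. Integration over $\zeta$ completes the proof.
\end{proof}

\begin{lemma}\label{lem3}
For every score with values in $[0,\Lambda]$,
\[
\E|G|\le17\sqrt{\delta R(F)}+16Lb^3,\qquad \E(G^2/m)\le32(\delta+Lb^3).
\]
\end{lemma}

\begin{proof}
Let $h=h(X)$ satisfy $|h|\le t\le1$. Taylor's formula, with $|k''|\le\kappa$ and $e^2<8$, gives
\begin{equation}\label{taylor}
R(F+h)\le R(F)-\E(Gh)+8\,\E(mh^2).
\end{equation}
The score $F+h$ lies in an interval of length $\Lambda+2t$, so $R(F+h)\ge r(\Lambda)-16Ltb^3$ by Lemma~\ref{lem1}. Therefore
\[
\E(Gh)\le\delta+16Ltb^3+8\,\E(mh^2).
\]
For the first bound, take $h=t\sgn G$ with $t=\{\delta/R(F)\}^{1/2}$, or let $t\downarrow0$ if $\delta=0$. For the second, take $h=G/(16m)$ and $t=1/16$.
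\end{proof}

We also use a two-point inequality. If $z\ge z'$ and $|y-y'|\le1$, then
\begin{equation}\label{two}
\gamma(z-z')\rho(y)\le G(z,y)-G(z',y)\le G(z,y)-G(z',y')+2|y-y'|\,m(z',y').
\end{equation}
The first step is Assumption~\ref{as1}. The second holds because $|\kappa(x+h)-\kappa(x)|\le2|h|\kappa(x)$ for $|h|\le1$.

\section{The Maximizer and the General Upper Bound}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Every minimizer of $R$ has $J=0$. By Lemma~\ref{lem2} it has no strictly inverted pairs, so it is a sorted score $F=\phi(U)$. Small feasible perturbations in \eqref{taylor} show that, almost surely,
\begin{equation}\label{kkt}
G\le0\ \text{ on }\{F<\Lambda\},\qquad G\ge0\ \text{ on }\{F>0\}.
\end{equation}
A constant score is worse than $\Lambda U$, so $F$ is not constant. Hence
\[
\E(GF)=\E\{\Gamma_+(Z,\wt Z)\,(F-\wt F)\,\kappa(F-\wt F)\}>0.
\]
Since $\E G=0$, we obtain $\tau:=\E G_+=\E G_->0$. By \eqref{kkt}, both endpoints carry positive probability. A tie at an interior value is impossible, because $G(z,y)$ is strictly increasing in $z$ and $G=0$ there.

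For any bounded nondecreasing $g$, put $x=|g(u)-g(v)|$, $y=|\phi(u)-\phi(v)|$ and $\Delta(u,v)=k(x)-k(y)+\kappa(y)(x-y)\ge0$. With $G$ computed for $\phi(U)$,
\begin{equation}\label{breg}
R\{g(U)\}-r(\Lambda)=-\E[G\{g(U)-\phi(U)\}]+\iint_{u>v}\Gamma\{q(u),q(v)\}\Delta(u,v)\,du\,dv.
\end{equation}
If $0\le g\le\Lambda$, the first term on the right is nonnegative by \eqref{kkt}. If $g(U)$ is another minimizer, then $\Delta=0$ almost everywhere, so $g-\phi$ is constant. The constant is zero because both scores attain both endpoints.
\end{proof}

Endpoint atoms of this kind are familiar for other energies with convex decreasing kernels; see Gatheral et al.\ (2012).

\begin{proof}[Proof of Theorem~\ref{thm1}(i)]
By Lemmas~\ref{lem1} and~\ref{lem2}, pairs with $\wt F-F>1$ contribute $O(\delta)$ to $\cE(f)$. The remaining pairs form the event $S=\{Z>\wt Z,\ 0\le\wt F-F\le1\}$. Put $d=Z-\wt Z$ and $t=\wt F-F$. On $S$ we have $\rho\asymp\wt\rho$, so \eqref{two} gives
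\[
d\lesssim|G|/\rho+|\wt G|/\wt\rho+t\,\wt m/\wt\rho.
\]
For nonnegative numbers, $d\le x+y$ implies $d\le2x+\sqrt{2dy}$. Also $\PP(|F-\wt F|\le1\mid X)\le\rho/\kappa(1)$, and likewise given $\wt X$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{near}
\E(d\,I_S)\lesssim\E|G|+\{\E(d\,t\,I_S)\}^{1/2}(\E m)^{1/2}\lesssim\E|G|+\sqrt{\delta R(F)},
\end{equation}
where the last step uses Lemma~\ref{lem2}. Apply Lemma~\ref{lem3} and $R(F)\le\delta+Lb^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
Put $F=f(X)/a$ and, in this proof only, $b=\varrho^{1/4}$. The score $U/b$ shows that $\inf\{R(F)+\varrho\E F^2/2\}\le(L+1)b^2$. Hence $R(F)\le\delta_\varrho+(L+1)b^2$. Sorting preserves the penalty, so $J\le\delta_\varrho/\gamma$. Let $G_\varrho=G-\varrho F$. Using $h=t\sgn G_\varrho$ in \eqref{taylor} gives
\[
\E|G_\varrho|\le\delta_\varrho/t+t\{16R(F)+\varrho/2\},\qquad 0<t\le1.
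\]
Optimizing over $t$ yields $\E|G_\varrho|\lesssim\delta_\varrho+b\sqrt{\delta_\varrho}$. On $S$ we have $F\le\wt F$, so $G-\wt G\le G_\varrho-\wt G_\varrho$. The proof of \eqref{near} therefore applies with $G_\varrho$ and $\delta_\varrho$ in place of $G$ and $\delta$. Lemma~\ref{lem2} again covers the pairs with $\wt F-F>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1} and of the remark after it]
Comparing $\hat{\boldsymbol f}$ with any member of $\mathcal F_\theta$ gives $\E\sum_t\delta_t(\hat f_t)\le\varepsilon_n$. Apply Theorem~\ref{thm1}(i) and Cauchy--Schwarz, or Theorem~\ref{thm2}(ii).

For the remark, write $f_a=\psi(Z)$, with $\psi$ nondecreasing and extended by constants outside $[0,1]$. Let $\psi_K$ be its linear interpolant at the points $j/K$. If $|\hat Z-Z|\le\varepsilon$ and $t=\varepsilon+1/K$, then
\[
\E|\psi_K(\hat Z)-\psi(Z)|\le\E\{\psi(Z+t)-\psi(Z-t)\}\le4Bt\|\nu\|_\infty.
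\]
Since $R$ is $1$-Lipschitz in $L_1$, the regret of $\psi_K(\hat Z)$ is $O(t/b)$. The function $\psi_K$ is a constant plus a combination of $K+1$ shifts of $y_+$, and $ys(Ny)\to y_+$ uniformly as $N\to\infty$. Multiplying the SiLU approximation by a factor close to one restores the bound $B$.
\end{proof}

\section{Lower Bounds}

\begin{lemma}\label{lem4}
Suppose that $Z$ has a density $\nu$ with $\Gamma(z,w)\nu(z)\nu(w)\ge\omega_0(z-w)$ for $z>w$ in an interval of length $l$, where $\omega_0\ge0$. Let $\psi$ be nondecreasing and increase by at most $d>0$ over this interval. Then pairs in the interval contribute at least
\[
\Big\{\frac{\pi^2}{12}\,\frac{\omega_0l^3}{d^2}-o(1)\Big\}b^2
\]
to $R\{\Lambda\psi(Z)\}$ as $b\to0$, uniformly in $\psi$.
\end{lemma}

\begin{proof}
For a fixed gap $h$, the integral of $\psi(w+h)-\psi(w)$ over the admissible $w$ is at most $hd$. Since $k$ is convex and decreasing on $[0,\infty)$, Jensen's inequality bounds the contribution below by
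\[
\omega_0\int_0^lh(l-h)\,k\{\Lambda hd/(l-h)\}\,dh.
\]
Substitute $h=bt$, and use Fatou's lemma and $\int_0^\infty tk(t)\,dt=\pi^2/12$.
\end{proof}

\begin{lemma}\label{lem5}
If $\nu$ is bounded away from zero on some interval, then $\tau\asymp b^3$ as $b\to0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem3} with $\delta=0$ gives $\tau\le8Lb^3$. Lemma~\ref{lem4} with $d=1$ gives $r(\Lambda)\ge c_0b^2$ for small $b$. Apply \eqref{breg} with $g(u)=K\Lambda u$, and recall that $\E(GF)\ge0$. We obtain
\[
Lb^2/K^2\ge R(K\Lambda U)\ge c_0b^2-K\Lambda\tau.
\]
The choice $K^2=2L/c_0$ gives $\tau\ge c_0b^3/(2K)$.
\end{proof}

\begin{lemma}\label{lem6}
For every $f\in\FB$ and $\varepsilon>0$ there is a SiLU network $f_1\in\FB$ with $\delta(f_1)\le\delta(f)+\varepsilon$ and $\cE(f_1)\ge\cE(f)/2$.
\end{lemma}

\begin{proof}
The score $(1-t)F+t\Lambda(1-U)$ strictly inverts every pair counted in $\cE(f)$, and its regret tends to $\delta(f)$ as $t\downarrow0$. Fix a small $t$. Networks with one hidden layer and a continuous nonpolynomial activation are uniformly dense in $C([0,1]^p)$ (Leshno et al., 1993). With Lusin's theorem, this gives networks in $\FB$ that converge almost surely to the perturbed score. Apply dominated convergence to $R$ and Fatou's lemma to the strict inversions.
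\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(i)]
Let $F=\phi(U)$ be the minimizer. Put $w=\PP(F=\Lambda)\in(0,1)$, $z_*=q(1-w)$ and $\zeta=1-z_*$. Then $w=\PP(Z>1-\zeta)\asymp\zeta^\alpha$.

We first show that $G(z_*,\Lambda)\le0$. By \eqref{kkt}, $G\{q(u),\phi(u)\}\le0$ for almost every $u<1-w$. By log-concavity, $\chi(y)=\kappa(\Lambda-y)/\kappa\{\phi(u)-y\}$ is nondecreasing. The factor $\Gamma\{q(u),\wt Z\}$ is positive only if $\wt F\le\phi(u)$, and negative only if $\wt F\ge\phi(u)$. Hence
\[
G\{q(u),\Lambda\}\le\chi\{\phi(u)\}\,G\{q(u),\phi(u)\}\le0.
\]
Letting $u\uparrow1-w$ proves the claim.

The claim has two consequences. First, $G(z,\Lambda)\le L\zeta\rho(\Lambda)$ for all $z\le1$, so $\tau\le Lw\zeta\rho(\Lambda)$. Second,
\[
\gamma\,\E\{(z_*-Z)_+\kappa(\Lambda-F)\}\le L\,\E\{(Z-z_*)_+\kappa(\Lambda-F)\}\le Lw\zeta.
\]
The left side is at least $\gamma\zeta\{\rho(\Lambda)-\PP(Z>1-2\zeta)\}$, and $\PP(Z>1-2\zeta)\lesssim w$. Thus $\rho(\Lambda)\lesssim w$, and Lemma~\ref{lem5} gives $b^3\lesssim w^2\zeta$.

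Choose a constant $c\in(0,1/2)$ such that $\PP(Z>1-2c\zeta)\le w/2$. Pairs with $Z>1-c\zeta$ and $z_*<\wt Z\le1-2c\zeta$ are tied, have probability $\gtrsim w^2$, and satisfy $\Gamma\ge\gamma c\zeta$. Together with Theorem~\ref{thm1}(i), this gives
\[
b^3\lesssim w^2\zeta\lesssim\cE(f_a)\lesssim b^3.
\]
Both orders follow, since $\zeta\asymp w^{1/\alpha}$. The statement about networks is Lemma~\ref{lem6}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(ii)]
Let $X$ be uniform on $[0,1]$ and $Y=I\{q(X)+\epsilon>0\}$, where $\epsilon$ is uniform on $(-1,0)$ and $q$ is a strictly increasing map of $[0,1]$ onto itself. Then $f^*=q$, $U=X$ and $\Gamma(z,w)=z-w$. By Lemma~\ref{lem6}, it suffices to find a score with regret at most $\varepsilon/2$ and the required excess risk. There are three ranges of $\varepsilon$, one for each term.

\emph{The range $\varepsilon\le b^4$.} Take $q(u)=u$ and $f=f_a$, and apply Theorem~\ref{thm2}(i).

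\emph{The range $\varepsilon\ge8b^2$.} Take $q(u)=u$ and $F=\Lambda\min(U,1-t)$, with $t=(\varepsilon/4)^{1/3}\ge b$. Then $\cE=t^3/6=\varepsilon/24$. Pairs above, across and below $1-t$ contribute at most $t^3/12$, $t^2b/2+tb^2$ and $b^2$ to $R$. Hence $\delta\le R(F)\le t^3+2b^2\le\varepsilon/2$.

\emph{The range $b^4<\varepsilon<8b^2$.} Let $N=\lceil\Lambda\rceil\ge16$ and $\mu=e^{-10}\sqrt\varepsilon/(8b)\le e^{-10}$. Divide $[0,1]$ into $N$ equal closed cells. Let $q(0)=0$, and let $q$ have slope $\mu$ on the first half of each cell and slope $2-\mu$ on the second half. For the minimizer $F=\phi(U)$ we have
\[
G(z,y)=\rho(y)\{z-\vartheta(y)\},\qquad \vartheta(y)=\E\{Z\kappa(y-F)\}/\rho(y).
\]
Using $\kappa'(y)=-\kappa(y)\tanh(y/2)$ and $\tanh x-\tanh x'=\sinh(x-x')/(\cosh x\cosh x')$, we find
\[
\vartheta'(y)=\frac{4}{\rho(y)^2}\,\E\Big[(Z-\wt Z)_+\sinh\Big(\frac{F-\wt F}{2}\Big)\{\kappa(y-F)\kappa(y-\wt F)\}^{3/2}\Big].
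\]
The integrand is nonnegative and $F$ is not constant. So $\vartheta'>0$, and $\log\vartheta'$ is $5$-Lipschitz because $\log\kappa$ and $\log\rho$ are $1$-Lipschitz. By \eqref{kkt}, we may take $\phi(u)$ to be $\vartheta^{-1}$ applied to the projection of $q(u)$ onto $[\vartheta(0),\vartheta(\Lambda)]$.

Call a cell good if $\phi$ increases by at most $2$ over it and its image under $q$ contains neither $\vartheta(0)$ nor $\vartheta(\Lambda)$. At least $N/2-4\ge N/4$ cells are good. On a good cell, either $\phi$ is constant or $\vartheta\circ\phi=q$. In the second case, $\vartheta$ increases by $1/N$ over an interval of length at most $2$, so $\vartheta'\ge e^{-10}/(2N)$ on that interval. Since $q$ increases by $\mu/(2N)$ over the first half of the cell, $\phi$ increases by at most $e^{10}\mu$ there.

On the first half of every good cell, replace $\phi$ by its value at the left endpoint. The change $h$ satisfies $|h|\le e^{10}\mu\le1$ and $Gh=0$. By \eqref{taylor} and $\E m\le2b^2$, the new score has regret at most $16e^{20}\mu^2b^2=\varepsilon/4$. Its ties give
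\[
\cE\ge\frac N4\cdot\frac{\mu}{6(2N)^3}\gtrsim\mu b^2\asymp b\sqrt\varepsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm2}(ii)}

Here $|\Gamma\{q(u),q(v)\}|\asymp|q(u)-q(v)|\asymp|u-v|$. Since $\cE\le1$, we may assume that $b$ is small enough for Lemma~\ref{lem5} to apply.

\emph{Step 1: the minimizer.} In this step $F=\phi(U)$. For any event $S$ determined by $X$, antisymmetry gives
\[
\E[\Gamma(Z,\wt Z)\kappa(F-\wt F)I_S(X)\{1-I_S(\wt X)\}]=\E(GI_S)\le\tau.
\]
By \eqref{kkt}, equality holds for $S=\{F>y\}$ with $0\le y<\Lambda$. Suppose that $\phi$ varies by at most $1$ on an interval of length $w$. Taking $S=\{U>u_0\}$, with $u_0$ the midpoint, gives $w^3\lesssim\tau\lesssim b^3$. So every unit interval of scores has probability $O(b)$. Consequently, for all $u,v,y$,
\[
|u-v|\lesssim b\{1+|\phi(u)-\phi(v)|\},\qquad \E\{(1+|F-y|)e^{-|F-y|}\}\lesssim b.
\]
It follows that $m\{q(u),\phi(u)\}\lesssim b^2$. The equality case gives
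\[
b^3\lesssim\tau\lesssim b\,\E\{(1+|F-y|+|\wt F-y|)e^{-|F-y|-|\wt F-y|}\}\lesssim b^2\rho(y).
\]
Hence $\rho\gtrsim b$ on $[0,\Lambda]$.

\emph{Step 2: the sorted score.} Now let $F=g(V)$ be any score with regret $\delta$. Write $G_u$, $m_u$, $\rho_u$ and $A_u$ for the quantities computed from the sorted score $g(U)$ and evaluated at $(q(u),g(u))$. The function $A$ is the same for $F$ and $g(U)$. With $\Delta$ as in \eqref{breg}, put
\[
\xi(u)=\int_0^1|u-v|\Delta(u,v)\,dv,\qquad e(u)=\{G_u^2/m_u+\xi(u)\}^{1/2}.
\]
The sorted score has regret at most $\delta$, so \eqref{breg} and Lemma~\ref{lem3} give $\|e\|_2^2\lesssim\delta+b^3$.

The remainder $\Delta$ is the integral of $|x-t|k''(t)$ over $t$ between $x$ and $y$. If $|x-y|\ge1$, restricting to $1/3\le t-\min(x,y)\le2/3$ shows that $\Delta\gtrsim\max\{\kappa(x),\kappa(y)\}$. If $|x-y|<1$, then $\kappa(x)\asymp\kappa(y)$. In both cases,
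\[
\kappa(x)\lesssim\kappa(y)+\Delta,\qquad \kappa(y)\lesssim\kappa(x)+\min(\Delta,1).
\]
Any function $0\le h\le1$ satisfies $(\int h)^2\le4\int|u-v|h(v)\,dv$. Integrating over $v$ and using Step~1, we obtain
\begin{equation}\label{reg}
\rho_u^2\lesssim m_u\lesssim b^2+\xi(u),\qquad b\lesssim\rho_u+\xi(u)^{1/2}.
\end{equation}

\emph{Step 3: a pointwise bound.} We claim that, for all $u>v$,
\begin{equation}\label{point}
u-v\lesssim A_u-A_v+e(u)+e(v).
\end{equation}
Put $t=g(u)-g(v)$. If $t>1$, then \eqref{between} gives $A_u-A_v\ge\kappa(1)(u-v)$. So let $t\le1$. Then $u-v\lesssim\rho_u\asymp\rho_v$ and $A_u-A_v\asymp t\rho_u$.

By \eqref{reg}, there is a constant $c_1>0$ such that $\xi(u)<c_1b^2$ implies $\rho_u\gtrsim b$, and hence $m_u\lesssim\rho_u^2$. If $\xi(u)\ge c_1b^2$, then \eqref{reg} gives $\rho_u\lesssim e(u)$, which proves \eqref{point}. The same applies at $v$. In the remaining case, $m\lesssim\rho^2$ at both points, and \eqref{two} gives
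\[
u-v\lesssim|G_u|/\rho_u+|G_v|/\rho_v+t\,m_v/\rho_v\lesssim e(u)+e(v)+t\rho_u.
\]
This proves \eqref{point}.

\emph{Step 4: conclusion.} Let $[U,V]$ denote the interval between $U$ and $V$. By \eqref{layer} and the density bounds, $J\asymp\E\int_{[U,V]}|A_V-A_v|\,dv$. Let $e^*$ be the uncentered Hardy--Littlewood maximal function of $e$, which satisfies $\|e^*\|_2\lesssim\|e\|_2$. By \eqref{point},
\[
\tfrac12\E(U-V)^2=\E\int_{[U,V]}|V-v|\,dv\lesssim J+\E[|U-V|\{e(V)+e^*(V)\}].
\]
The Cauchy--Schwarz inequality gives $\E(U-V)^2\lesssim J+\|e\|_2^2\lesssim\delta+b^3$. A pair counted in $\cE(f)$ has $U>\wt U$ and $V\le\wt V$, so $U-\wt U\le2\max(|U-V|,|\wt U-\wt V|)$. Integrating over the rank of the subject with the smaller displacement gives $\cE(f)\lesssim\E(U-V)^2$. \qed

\section{Proof of Theorem~\ref{thm3}}

Put $\omega=\dot\Gamma\nu^2$. Let $\psi$ increase from $0$ to $1$ with $\psi'\propto\omega^{1/3}+\varepsilon$. Substituting $z=w+bt$ and using dominated convergence,
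\[
b^{-2}R\{\Lambda\psi(Z)\}\to\int_0^1\!\!\int_0^\infty\omega(w)\,t\,k\{t\psi'(w)\}\,dt\,dw
=\frac{\pi^2}{12}\int_0^1\frac{\omega}{\psi'^2}\le\frac{\pi^2}{12}W(1)\{W(1)+\varepsilon\}^2.
\]
Letting $\varepsilon\downarrow0$ gives the upper bound in part (i).

Next let $b_n\to0$, and let $\psi_n:[0,1]\to[0,1]$ be nondecreasing. By Helly's theorem, every subsequence has a further subsequence along which $\psi_n$ converges pointwise to some $\psi$. Fix $z\in(0,1)$ and a partition of $[0,1]$ that has $z$ as a division point. Let $l_i$ be the lengths of its intervals and $d_i$ the increments of $\psi$ over them. Let $\omega_i$ be the infimum of $\Gamma(x,w)\nu(x)\nu(w)/(x-w)$ over $x>w$ in the $i$th interval. For every $\varepsilon>0$, Lemma~\ref{lem4} gives
\[
\liminf_n b_n^{-2}R\{\Lambda_n\psi_n(Z)\}\ge\frac{\pi^2}{12}\sum_i\frac{\omega_il_i^3}{(d_i+\varepsilon)^2}.
\]
As in Panter and Dite (1951), apply H\"older's inequality $\sum x_i^3/y_i^2\ge(\sum x_i)^3/(\sum y_i)^2$, separately on each side of $z$. Let $\varepsilon\downarrow0$ and refine the partition. This gives
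\[
\liminf_n b_n^{-2}R\{\Lambda_n\psi_n(Z)\}\ge\frac{\pi^2}{12}\Big[\frac{W(z)^3}{\psi(z)^2}+\frac{\{W(1)-W(z)\}^3}{\{1-\psi(z)\}^2}\Big]\ge\frac{\pi^2}{12}W(1)^3.
\]
The last inequality is strict unless $\psi(z)=W(z)/W(1)$. Applying this bound to the minimizers completes part (i).

For part (ii), write the sorted version of $F_n$ as $\Lambda_n\psi_n(Z)$. Its regret is $o(b_n^2)$ by Lemma~\ref{lem1}, so every subsequential limit of $\psi_n$ equals $W/W(1)$ on $(0,1)$. The functions are monotone and the limit increases continuously from $0$ to $1$, so the convergence is uniform. By Theorem~\ref{thm1}(i), $\cE(f_n)\to0$. Since $\Gamma(Z,\wt Z)\ne0$ almost surely, the probability that $U$ and $V_n$ order a pair differently tends to zero. This probability bounds $\E|U-V_n|$. Hence $b_nF_n=\psi_n\{q(V_n)\}\to W(Z)/W(1)$ in probability, and in $L_2$ by boundedness. Finally, $f_n(X)=B(2b_nF_n-1)$. \qed

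\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{Journal of Machine Learning Research} 15, 1653--1674.
\item Bennett, W. R. (1948). Spectra of quantized signals. \emph{Bell System Technical Journal} 27, 446--472.
\item Charoenphakdee, N., Lee, J. and Sugiyama, M. (2019). On symmetric losses for learning from corrupted labels. \emph{ICML}. arXiv:1901.09314.
\item Chen, M., Wang, K. and Wang, J. (2026). Value-monotonicity matters: a concordance loss for deep survival prediction. arXiv:2607.16802.
\item Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society, Series B} 39, 262--268.
\item Gao, W. and Zhou, Z.-H. (2015). On the consistency of AUC pairwise optimization. \emph{IJCAI}. arXiv:1208.0645.
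\item Gatheral, J., Schied, A. and Slynko, A. (2012). Transient linear price impact and Fredholm integral equations. \emph{Mathematical Finance} 22, 445--474.
\item Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics} 35, 303--316.
\item Leshno, M., Lin, V. Y., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 861--867.
\item Li, H., Wang, T., Zhang, S. and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.
\item Lin, H. and Peng, H. (2013). Smoothed rank correlation of the linear transformation regression model. \emph{Computational Statistics and Data Analysis} 57, 615--630.
\item Mao, A., Mohri, M. and Zhong, Y. (2023). Ranking with abstention. arXiv:2307.02035.
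\item Mohri, M. and Zhong, Y. (2026). Mind the gap: structure-aware consistency in preference learning. arXiv:2604.27733.
\item Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proceedings of the IRE} 39, 44--48.
\item Song, X., Ma, S., Huang, J. and Zhou, X.-H. (2007). A semiparametric approach for the nonparametric transformation survival model with multiple covariates. \emph{Biostatistics} 8, 197--211.
\item Uematsu, K. and Lee, Y. (2017). On theoretically optimal ranking functions in bipartite ranking. \emph{Journal of the American Statistical Association} 112, 1311--1322.
\item Wang, T., Zhang, S., Zhang, S., Huang, J. and Ma, S. (2024). Deep transformation model. arXiv:2410.19226.
\end{list}}

\end{document}
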